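# RESILIENT ESTIMATION WITH AN UNKNOWN NUMBER OF ATTACKED SENSORS: EXACT ADAPTATION AND THE PRICE OF ATTACKER LOOKAHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center estimates a vector parameter from sensor streams with independent, finite variance noise, while an adversary falsifies fewer than half of the streams. Chen, Kar, and Moura guarantee an almost sure error $o(t^{-\tau})$ for $\tau<1/4$. This paper studies the best constant on the scale $\sqrt{2\log\log t/t}$ when the number of attacked sensors is unknown. The answer depends on how far ahead the adversary sees the noise. If the lookahead is bounded by a given $o(t)$ function, as it is for every causal attack, one estimator matches the best linear unbiased estimator that is told the attacked set and all noise covariances. It needs none of this information, and its constant is optimal for Gaussian noise. With lookahead $2t$, such adaptation is impossible, already for identical Gaussian sensors. For unlimited lookahead, a scalar parameter, and Gaussian noise, we find the exact tradeoff between accuracy with and without an attack.

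***Index Terms***— Estimation, Security, Adaptation, Law of the Iterated Logarithm

## 1. INTRODUCTION

Crowdsensing and monitoring systems pool the readings of many inexpensive devices. The operator seldom knows how accurate each device is or how many devices have been compromised. A countermeasure tuned to the worst case discards good data, while one tuned to a mild attack fails under a larger one. This paper asks whether a single estimator can be optimal for every attacked set at once.

We use the model of Chen, Kar, and Moura [1], in which $N$ sensors repeatedly measure a static parameter and a minority report arbitrary values. The main theorem of [1] gives a saturated innovation estimator with almost sure error $o(t^{-\tau_0})$ for $\tau_0<\min(\tau_\gamma,\frac12-\tau_\gamma)\le\frac14$, where $\tau_\gamma$ is a design parameter. References [2, 3] carry this approach to networks and to convex optimization, without improving the exponent. Reference [4] obtains expected error $O(t^{-1/2})$ for linear measurements, with a constant that is inflated by the attack.

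The closest work on sharp constants is [5]. For Gaussian noise and a known number $s$ of attacked sensors, it finds the optimal worst case error exponent. For identical sensors, the optimal estimator is the trimmed mean of the running averages. Remark 3 of [5] leaves open how to balance performance across different numbers of attacked sensors, a tradeoff studied for hypothesis testing in [6]. References [7, 8] use past behavior to discount suspicious sources and give error bounds up to constant or logarithmic factors.

We address the adaptation question for the almost sure criterion of [1]. For identical scalar sensors of variance $\sigma^2$, the trimmed mean has a worst case iterated logarithm constant of at least $\sigma/\sqrt{N-2s}$. Against causal attacks, we attain $\sigma/\sqrt{N-s}$ without knowing $s$ or $\sigma$. The result holds in every dimension and for unequal, unknown covariances. It relies on the fact that a sensor can betray the estimator's trust only rarely, so a causal attacker cannot count on unusually large noise right after a betrayal. An attacker with enough lookahead can, and we quantify the resulting loss.

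Section 2 gives the model. Section 3 describes the estimator and states the results, and Section 4 proves them. Section 5 evaluates the constants, and Section 6 concludes.

## 2. BACKGROUND

At time $t=1,2,\ldots$, sensor $n\in\{1,\ldots,N\}$ reports
$$y_n(t)=\theta^*+w_n(t)+a_n(t),\qquad \theta^*\in\mathbb R^M. \tag{1}$$
As in [1], the noise is i.i.d. over time and independent across sensors, with mean zero and finite covariance $\Sigma_n$. The attacked set $\mathcal A=\{n: a_n(t)\neq0\text{ for some }t\}$ may be random, and $\mathcal N$ is its complement. We assume $|\mathcal A|<N/2$ throughout, which is necessary even without noise [9].

**Definition 1.** Let $\phi$ be a nondecreasing function with nonnegative integer values. An attack has *lookahead* $\phi$ if there is a filtration $(\mathcal F_t)$ such that $(w_n(t))_n$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and each $a_n(t)$ is $\mathcal F_{t+\phi(t)}$-measurable. The attack is *causal* if $\phi=0$.

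A causal attacker may know $\theta^*$, the estimator, and the past and present measurements of all sensors. An *unrestricted* attacker may also know all future noise.

The *error constant* of an estimator $x=(x_t)$ is
$$C(x)=\limsup_{t\to\infty}\frac{\|x_t-\theta^*\|}{\ell_t},\qquad \ell_t=\sqrt{\frac{2\log\log t}{t}},$$
where $\|\cdot\|$ is the Euclidean norm. Our benchmark is
$$c_{\mathcal N}=\lambda_{\min}\Big(\sum_{n\in\mathcal N}\Sigma_n^{-1}\Big)^{-1/2}. \tag{2}$$
For singular covariances, replace $\Sigma_n$ by $\Sigma_n+\epsilon I$ and let $\epsilon\downarrow0$. This is the error constant of the best linear unbiased estimator for an oracle that knows $\mathcal N$ and the covariances.

We use three classical facts [10, 11].

- *Law of the iterated logarithm (LIL).* The running averages $\bar\xi_t$ of centered i.i.d. vectors with covariance $\Sigma$ satisfy $\limsup\|\bar\xi_t\|/\ell_t=\lambda_{\max}(\Sigma)^{1/2}$ almost surely (a.s.).
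- *Lévy's Borel–Cantelli lemma.* For events $A_k$ adapted to a filtration $(\mathcal G_k)$, a.s., infinitely many occur if and only if $\sum_k\mathbb P(A_k\mid\mathcal G_{k-1})=\infty$.
- *Bernstein's inequality.* A sum of independent centered variables, each bounded by $b$ and with total variance at most $1$, exceeds $u$ with probability at most $\exp(-u^2/(2+2bu/3))$.

We write $\|u\|_Q^2=u^\top Qu$ and $\operatorname{sat}_\gamma(u)=\min(1,\gamma/\|u\|)\,u$. Medians are taken coordinatewise.

## 3. ADAPTIVE RESILIENT ESTIMATION

### 3.1. Estimation Algorithm

The only design input is a lookahead bound $\phi(t)=o(t)$, which is $\phi=0$ for causal attacks.

The fusion center (FC) groups time into *blocks* and blocks into *stages*. For $m\ge2$, stage $m$ consists of the indices $k_m\le k<k_{m+1}$, where $k_m=2^{2^m}$. Throughout, $m=m(k)$ is the stage of $k$, with $m(k)=2$ for $k<16$. Block $k$ is $(t_{k-1},t_k]$, where
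$$t_0=1,\qquad t_k=t_{k-1}+d_k,\qquad d_k=\max\{\lceil t_{k-1}/m\rceil,\ \phi(t_{k-1})\}.$$
Let $L_k=2\log(k+1)$. For $k\ge16$, let $h_k=\ell_{t_k}$, which is decreasing, and define the window $W_k=\{k-m^2+1,\ldots,k\}$. Let $T_k$ be the total length of the blocks in $W_k$ other than the two longest.

For $k\ge16$, the definitions give
$$2^m\le L_k\le2^{m+2},\qquad t_j\le(m+1)d_j\ \ (j\le k),\qquad t_j\ge2t_{j-m}\ \ (m\le j\le k). \tag{3}$$
Also, $t_k/t_{k-1}\to1$. It follows that $\log\log t_k\sim\log k$, $T_k\sim t_k$, and $L_k/T_k\sim h_k^2$.

The FC performs Step 1 after every block. For $k\ge16$, it performs Steps 2–4 at time $t_{k+2}$. Before the first update, $x_t=0$.

**1. Averaging and Saturation.** Let $\bar y_{n,k}$ be the average report of sensor $n$ in block $k$, and let $\mu_k$ be the median of these averages. Set
$$z_{n,k}=\mu_k+\operatorname{sat}_{\gamma_k}(\bar y_{n,k}-\mu_k),\qquad \gamma_k^2=mL_k/d_k.$$
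For positive semidefinite weights $Q=(Q_1,\ldots,Q_N)$, define the energy
$$E_k(Q,\theta)=\frac1{L_k}\sum_{j\in W_k}d_j\sum_{n=1}^N\|z_{n,j}-\theta\|_{Q_n}^2.$$

**2. Audit.** The trusted set $\mathcal Q_k$ consists of the weights with $\sum_n\operatorname{tr}Q_n\le m$ and
$$E_j(Q,\mu_{j+m^2})\le1\qquad\text{for all }k_m\le j\le k-m^2. \tag{4}$$
Define $r_k$ by $r_k^{-2}=\max_{Q\in\mathcal Q_k}\lambda_{\min}(\sum_nQ_n)$. The maximum is positive because all sufficiently small weights are trusted.

**3. Selection.** Call $x$ *admissible* if there are $Q\in\mathcal Q_k$ and $\beta\in[0,m]$ such that
$$\frac{T_k}{L_k}\|x-\theta\|^2\le r_k^2+\beta\,\big(E_k(Q,\theta)-1\big)\qquad\text{for all }\theta\in\mathbb R^M. \tag{5}$$
Let $\hat x_k$ be the admissible point nearest to $\mu_{k+2}$. If no point is admissible, let $\hat x_k=\mu_{k+2}$.

**4. Estimate Update.** Let $\nu_k$ be the median of the running averages $\bar y_n(t_k)=t_k^{-1}\sum_{t\le t_k}y_n(t)$, and let $\Gamma_k=1+\max_{16\le j\le k}\|\nu_k-\nu_j\|/h_j$. Output
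$$x_t=\nu_k+\operatorname{sat}_{\Gamma_kh_k}(\hat x_k-\nu_k),\qquad t_{k+2}\le t<t_{k+3}. \tag{6}$$

The audit tests old data against a later, much more accurate median. Step 3 guarantees accuracy when the trusted weights remain valid. Subject to that guarantee, it stays as close as possible to the newest median, which protects the estimate when the weights fail. Saturation is taken from [1], and covering the plausible parameters by a ball through semidefinite programming appears in [5].

By a Schur complement, (5) is a linear matrix inequality in $(x,\beta,\beta Q)$, and the admissible set is closed and convex. Each block thus requires two semidefinite programs of size polynomial in $N$, $M$, and $\log t$, which we assume are solved exactly. No subsets of sensors are enumerated.

### 3.2. Estimation Performance

**Theorem 1.** *Let $|\mathcal A|<N/2$ and fix $\phi(t)=o(t)$. The estimator (6) satisfies $C(x)<\infty$ a.s. under every attack. Under every attack with lookahead $\phi$, and in particular under every causal attack,*
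$$\mathbb P\left(\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\;\|x_t-\theta^*\|\le c_{\mathcal N}\right)=1. \tag{7}$$

The first assertion extends the rate of [1] to every $\tau_0<1/2$ under the same hypotheses. The second says that the FC loses nothing by not knowing $\mathcal A$, its size, or the covariances. The next theorem shows that the constant in (7) is optimal and that some limit on lookahead is needed.

**Theorem 2.** *Let the noise be Gaussian with every $\Sigma_n\succ0$, and fix a set $\mathcal A$ with complement $\mathcal N$. Let $x_t$ be any Borel function of the reports up to time $t$, possibly depending on $\mathcal A$ and the covariances.*

1. *If the sensors in $\mathcal A$ always report zero, then $C(x)\ge c_{\mathcal N}$ a.s., for Lebesgue almost every (a.e.) $\theta^*$.*
2. *Suppose that, without an attack, $C(x)\le\rho$ a.s. for every $\theta^*$. For $\Lambda\in\{2,3,\ldots\}\cup\{\infty\}$, let*
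$$J_\Lambda=\sum_{n\in\mathcal N}\Sigma_n^{-1}+\frac1\Lambda\sum_{n\in\mathcal A}\Sigma_n^{-1},\qquad c(\Lambda)=\lambda_{\min}(J_\Lambda)^{-1/2}.$$
*Then, for a.e. $\theta^*$, some attack confined to $\mathcal A$ with lookahead $(\Lambda-1)t$ (unrestricted if $\Lambda=\infty$) forces $C(x)\ge2c(\Lambda)-\rho$ a.s.*

**Corollary 1.** *For $N\ge3$ Gaussian sensors with a common nonsingular covariance, no estimator satisfies (7) for all $\theta^*$ and all attacks with $|\mathcal A|<N/2$ and lookahead $2t$.*

Thus $o(t)$ cannot be replaced by $O(t)$ in Theorem 1. For unrestricted attacks, let $p=\min(M,2)$ and
$$\Phi_\rho(c)=\max(\rho,c)+(c^p-\rho^p)_+^{1/p}.$$

**Theorem 3.** *For every $\rho\ge0$ there is an estimator, with $\rho$ as its only design input, such that $C(x)\le\Phi_\rho(c_{\mathcal N})$ a.s. under every unrestricted attack with $|\mathcal A|<N/2$.*

For $M=1$ and Gaussian noise with positive variances, Theorems 2 and 3 determine the whole tradeoff. Suppose an estimator has worst case constant $\rho$ without an attack. Its worst case constant over unrestricted attacks confined to $\mathcal A$ is then at least
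$$\max(\rho,\ 2c_{\mathcal N}-\rho)=\Phi_\rho(c_{\mathcal N}),$$
and one estimator attains this value for all minorities $\mathcal A$ simultaneously.

Like the theorem of [1], these results describe each sample path as $t\to\infty$. The time at which the sharp constant takes effect may depend on the attack. This is why there is no conflict with [5], where the worst attack is chosen separately for each horizon.

## 4. PERFORMANCE ANALYSIS

Constants in $O(\cdot)$ may depend on the model and the sample path.

### 4.1. Attacks with Sublinear Lookahead

The first lemma controls the noise energy in a window.

**Lemma 1.** *Let $\xi(t)\in\mathbb R^D$ be centered and i.i.d. with covariance $\preceq I$, and let $S_j$ be their sum over block $j$. Then, a.s.,*
$$\limsup_{k\to\infty}\frac1{L_k}\sum_{j\in W_k}\frac{\|S_j\|^2}{d_j}\le1.$$

*Proof.* In block $j$, split $\xi(t)$ into three parts according to whether $\|\xi(t)\|^2$ lies in $[0,t_j/L_j^2]$, $(t_j/L_j^2,t_j]$, or $(t_j,\infty)$. Center each part, and write $S_j=S_j'+S_j''+S_j'''$ accordingly.

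Since $\sum_t\mathbb P(\|\xi(t)\|^2>t)<\infty$, eventually $S_j'''$ consists only of its centering term, which has norm at most $D\sqrt{t_j}$. By Chebyshev's inequality,
$$\sum_j\mathbb P\big(\|S_j''\|^2>t_j\sqrt{L_j}\big)\le\mathbb E\Big[\|\xi\|^2\sum_jL_j^{-1/2}\,\mathbf 1\{t_j/L_j^2<\|\xi\|^2\le t_j\}\Big].$$
By (3), stage $m$ contributes at most $m(2m+4)$ nonzero terms to the inner sum, each at most $2^{-m/2}$. The right side is therefore finite. Hence $\|S_j''+S_j'''\|^2=O(t_j\sqrt{L_j})$ a.s., and
$$\sum_{j\in W_k}\|S_j''+S_j'''\|^2/d_j=O(m^3\sqrt{L_k})=o(L_k).$$

Let $X=(S_j'/\sqrt{d_j})_{j\in W_k}\in\mathbb R^{Dm^2}$ and $\eta\in(0,1)$. For a unit vector $e$, the variable $e^\top X$ is a sum of independent centered terms with total variance at most $1$, each bounded by $O(\sqrt m/L_k)$. Bernstein's inequality gives, uniformly in $e$,
$$\mathbb P\big(e^\top X>(1+\eta)\sqrt{L_k}\big)\le k^{-(1+\eta)^2+o(1)}.$$
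The unit sphere has an $\eta$-net of size at most $(3/\eta)^{Dm^2}=k^{o(1)}$. A union bound and the Borel–Cantelli lemma give $\|X\|\le\frac{1+\eta}{1-\eta}\sqrt{L_k}$ eventually. Letting $\eta\downarrow0$ completes the proof. □

Let $\bar w_{n,j}$ be the average noise in block $j$. Each coordinate of a median lies between two unattacked values, so
$$\|\mu_j-\theta^*\|^2\le\sum_{n=1}^N\|\bar w_{n,j}\|^2. \tag{8}$$
Apply Lemma 1 to the stacked vector $((\Sigma_n+\epsilon I)^{-1/2}w_n(t))_{n\le N}$, for every rational $\epsilon>0$. In particular, the right side of (8) is a.s. $O(L_j/d_j)=o(\gamma_j^2)$. Therefore $z_{n,j}=\bar y_{n,j}$ for all $n\in\mathcal N$ and all large $j$.

Fix $c>c_{\mathcal N}$. Define $Q_n^*=(1+\epsilon)^{-1}(\Sigma_n+\epsilon I)^{-1}$ for $n\in\mathcal N$ and $Q_n^*=0$ for $n\in\mathcal A$. For a small enough rational $\epsilon$, (2) and Lemma 1 give
$$\sum_nQ_n^*\succeq c^{-2}I,\qquad \limsup_{k\to\infty}E_k(Q^*,\theta^*)<1. \tag{9}$$

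Call $k$ a *surprise* if $E_k(Q,\theta^*)>1+m^{-2}$ for some $Q\in\mathcal Q_k$. The next lemma shows that surprises are rare under every attack.

**Lemma 2.** *Almost surely, $Q^*\in\mathcal Q_k$ for all large $k$, and stage $m$ contains $O(m^{2+6NM^2})$ surprises.*

*Proof.* Suppose that $j$ and $j+m^2$ lie in stage $m$, and that $\sum_n\operatorname{tr}Q_n\le m$. The function $E_j(Q,\cdot)^{1/2}$ has Lipschitz constant at most $(mt_j/L_j)^{1/2}$. By (3) and (8), $\|\mu_{j+m^2}-\theta^*\|^2=O(m2^{-m}L_j/t_j)$. Hence, uniformly in $j$ and $Q$,
$$\big|E_j(Q,\mu_{j+m^2})^{1/2}-E_j(Q,\theta^*)^{1/2}\big|=O(m2^{-m/2}). \tag{10}$$
Together with (9), this proves the first claim.

Write $E_k(Q,\theta^*)=\sum_n\operatorname{tr}(Q_nG_{n,k})$, where
$$G_{n,k}=\frac1{L_k}\sum_{j\in W_k}d_j(z_{n,j}-\theta^*)(z_{n,j}-\theta^*)^\top.$$
Saturation gives $d_j\|z_{n,j}-\theta^*\|^2=O(mL_k)$ for every sensor. Thus $G_k=(G_{n,k})_n$ lies in a ball of radius $O(m^3)$ in $\mathbb R^{NM^2}$.

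Let $m$ be large, and let $k$ be a surprise witnessed by $Q$. By (4) and (10), $E_j(Q,\theta^*)\le1+\frac12m^{-2}$ for $k_m\le j\le k-m^2$. The Frobenius norm of $Q$ is at most $m$, so $\|G_k-G_j\|\ge\frac12m^{-3}$ for these $j$. The surprises of stage $m$ in one residue class modulo $m^2$ therefore give $\frac12m^{-3}$-separated points of the ball. By comparing volumes, each class contains $O(m^{6NM^2})$ surprises. □

Call block $j$ *quiet* if $d_j\sum_n\|\bar w_{n,j}\|^2\le\sqrt{L_j}$. The following lemma is the only place where the lookahead restriction on the attack is used.

**Lemma 3.** *Let the attack have lookahead $\phi$. Almost surely, for all large $m$, the $m^2$ blocks preceding $k_m$ are quiet, and block $k+2$ is quiet for every surprise $k$ in stage $m$.*

*Proof.* By Markov's inequality, block $j$ fails to be quiet with probability at most $L_j^{-1/2}\sum_n\operatorname{tr}\Sigma_n$. The first claim follows because $\sum_mm^22^{-m/2}<\infty$.

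Whether $k$ is a surprise is determined by the reports up to $t_k$. These are $\mathcal F_{t_{k+1}}$-measurable, since $d_{k+1}\ge\phi(t_k)$. The noise in block $k+2$ is independent of $\mathcal F_{t_{k+1}}$, so
$$\mathbb P(k\text{ is a surprise},\ k+2\text{ is not quiet}\mid\mathcal F_{t_{k+1}})\le\mathbf 1\{k\text{ is a surprise}\}\,2^{-m/2}\sum_n\operatorname{tr}\Sigma_n.$$
By Lemma 2, the sum over $k$ is a.s. finite. Lévy's lemma gives the second claim. □

The last lemma is deterministic. It mixes a trusted estimate $U$ with an unattacked estimate $V$ so as to keep the guarantees of both.

**Lemma 4.** *Let $U,V$ be vectors in a Euclidean space, and let $0\le r\le c$. Put $\lambda=\min\{1,(c^2-r^2)/\|U-V\|^2\}$, with $\lambda=1$ if $U=V$, and $Z=\lambda U+(1-\lambda)V$.*

1. *For every $Y$,*
$$\|Z-Y\|^2=r^2+\lambda(\|U-Y\|^2-r^2)+(1-\lambda)(\|V-Y\|^2-c^2).$$
2. *Let $\Pi$ be an orthogonal projection. If $\|V\|\le c$, $\|\Pi U\|^2\le r^2+\delta$, and $\|V-\Pi V\|\le\delta$, then $\|Z\|^2\le c^2+(1+4c)\delta$.*

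*Proof.* Part 1 follows from
$$\|Z-Y\|^2=\lambda\|U-Y\|^2+(1-\lambda)\|V-Y\|^2-\lambda(1-\lambda)\|U-V\|^2,$$
because $\lambda(1-\lambda)\|U-V\|^2=(1-\lambda)(c^2-r^2)$.

For part 2, we have $\lambda^2\|U-V\|^2\le\lambda(c^2-r^2)\le c^2$, so $\lambda\|U\|\le2c$. Also,
$$2\langle U,V\rangle=2\langle\Pi U,V\rangle+2\langle U,V-\Pi V\rangle\le r^2+\delta+\|V\|^2+2\delta\|U\|.$$
Therefore
$$\|Z\|^2=(1-2\lambda)\|V\|^2+2\lambda\langle U,V\rangle+\lambda^2\|U-V\|^2\le(1-\lambda)\|V\|^2+\lambda c^2+(1+4c)\delta.\qquad\square$$

*Proof of Theorem 1.* Fix a sample path on which the preceding almost sure statements and the LIL hold.

*The final saturation.* Let $b_k=(\theta^*-\nu_k)/h_k$. By the LIL and the argument for (8), $B=\sup_{k\ge16}\|b_k\|<\infty$. We have
$$(\nu_k-\nu_j)/h_j=b_j-(h_k/h_j)\,b_k, \tag{11}$$
so $\Gamma_k\le1+2B$ and $\liminf\Gamma_k\ge1+B$. The first bound gives $C(x)\le1+3B$ under every attack. By the second, for large $k$, (6) projects $\hat x_k$ onto a ball that contains $\theta^*$, which cannot increase the error. Since $t_{k+3}/t_k\to1$, it remains to prove, for each $c>c_{\mathcal N}$, that
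$$\limsup_{k\to\infty}\frac{T_k}{L_k}\|\hat x_k-\theta^*\|^2\le c^2. \tag{12}$$

*An admissible point.* Take $k$ large enough that $Q^*\in\mathcal Q_k$, $E_k(Q^*,\theta^*)\le1$, and $c^2\le m$. Then $r:=r_k\le c$. Let $\hat Q\in\mathcal Q_k$ attain the maximum in Step 2.

Let $\mathcal I\subseteq W_k$ omit at most two blocks. For $Y=(Y_j)_{j\in\mathcal I}$ with $Y_j\in\mathbb R^M$, put $\|Y\|_{\mathcal I}^2=L_k^{-1}\sum_{j\in\mathcal I}d_j\|Y_j\|^2$. Define
$$U_j=\Big(\sum_n\hat Q_n\Big)^{-1}\sum_n\hat Q_n(z_{n,j}-\theta^*),$$
and define $V_j$ in the same way from $Q^*$. Completing the square gives, for every $\theta$,
$$\|U_j+\theta^*-\theta\|^2\le r^2\sum_n\|z_{n,j}-\theta\|^2_{\hat Q_n},\qquad \|V_j+\theta^*-\theta\|^2\le c^2\sum_n\|z_{n,j}-\theta\|^2_{Q^*_n}. \tag{13}$$

Form $\lambda$ and $Z$ as in Lemma 4, using the norm $\|\cdot\|_{\mathcal I}$, and set
$$x'=\theta^*+\frac{\sum_{j\in\mathcal I}d_jZ_j}{\sum_{j\in\mathcal I}d_j}.$$
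Let $Y$ be the constant sequence $\theta-\theta^*$. Since $\sum_{\mathcal I}d_j\ge T_k$, Jensen's inequality, Lemma 4(1), and (13) give
$$\frac{T_k}{L_k}\|x'-\theta\|^2\le\|Z-Y\|_{\mathcal I}^2\le r^2+\lambda r^2\big(E_k(\hat Q,\theta)-1\big)+(1-\lambda)c^2\big(E_k(Q^*,\theta)-1\big). \tag{14}$$
The energy is linear in $Q$, and $\mathcal Q_k$ is convex. Hence (14) has the form (5) with $\beta=\lambda r^2+(1-\lambda)c^2\le m$, and $x'$ is admissible.

*Case 1: $k$ is not a surprise.* Since an admissible point exists, $\hat x_k$ is admissible. Setting $\theta=\theta^*$ in (5) gives $\frac{T_k}{L_k}\|\hat x_k-\theta^*\|^2\le c^2+1/m$.

*Case 2: $k$ is a surprise.* Let $i\ge k_m$ be the smallest index such that $i,\ldots,k$ are all surprises, and take $\mathcal I=W_k\setminus\{i,i+1\}$. If $i=k_m$, let $\Pi=0$. Otherwise, let $\Pi$ keep the coordinates $j<i$. In the latter case, these coordinates lie in $W_{i-1}$, the index $i-1$ is not a surprise, $L_{i-1}\le L_k$, and $\hat Q\in\mathcal Q_k\subseteq\mathcal Q_{i-1}$. In both cases, (13) gives
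$$\|\Pi U\|_{\mathcal I}^2\le r^2(1+m^{-2}).$$

By Lemma 3, every block of $\mathcal I$ that $\Pi$ discards is quiet. Since $Q^*$ vanishes on $\mathcal A$ and unattacked sensors are not saturated, (13) gives
$$\|V-\Pi V\|_{\mathcal I}^2=O(m^2/\sqrt{L_k})=o(1),\qquad \|V\|_{\mathcal I}\le c.$$
Lemma 4(2) and the first inequality of (14), at $\theta=\theta^*$, now yield $\frac{T_k}{L_k}\|x'-\theta^*\|^2\le c^2+o(1)$.

Block $k+2$ is also quiet, so (3) and (8) give $\frac{T_k}{L_k}\|\mu_{k+2}-\theta^*\|^2=O(m/\sqrt{L_k})=o(1)$. Finally, $\hat x_k$ is at least as close to $\mu_{k+2}$ as $x'$ is, so
$$\|\hat x_k-\theta^*\|\le\|x'-\theta^*\|+2\|\mu_{k+2}-\theta^*\|.$$
This proves (12). □

### 4.2. Lower Bounds

Let $\tau_i=i^i$. The next lemma is a Bayesian form of the classical lower half of the LIL. Time-uniform lower bounds of the same order appear in [12].

**Lemma 5.** *Let $\mathcal G_i$ be generated by increasing, deterministic, finite sets of unattacked Gaussian measurements whose Fisher information is $\tau_i(J+o(1))$, with $J\succ0$. Let $v$ be a unit eigenvector for $\lambda_{\min}(J)=c^{-2}$. For any real statistics $\xi_i$ adapted to $(\mathcal G_i)$ and a.e. $\theta^*$, we have $\limsup_i|\xi_i-v^\top\theta^*|/\ell_{\tau_i}\ge c$ a.s.*

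*Proof.* Give $\theta^*$ a standard normal prior, and let $\psi_i=\mathbb E[v^\top\theta^*\mid\mathcal G_i]$. The posterior variance is deterministic and asymptotic to $c^2/\tau_i$. Since $\tau_{i+1}/\tau_i\to\infty$, the law of $\psi_{i+1}$ given $\mathcal G_i$ is normal with variance also asymptotic to $c^2/\tau_i$.

Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. For $0<c'<c$, it follows that
$$\mathbb P\big(|\psi_{i+1}-\xi_i|>c'\ell_{\tau_i}\mid\mathcal G_i\big)\ge i^{-(c'/c)^2+o(1)}.$$
By Lévy's lemma, these events a.s. occur infinitely often. Gaussian tails and the Borel–Cantelli lemma give $|\psi_{i+1}-v^\top\theta^*|=O(\ell_{\tau_{i+1}})=o(\ell_{\tau_i})$ a.s. Let $c'\uparrow c$ and apply Fubini's theorem. □

*Proof of Theorem 2.* Part 1 is Lemma 5 with $J=J_\infty$ and $\xi_i=v^\top x_{\tau_i}$.

For part 2, take $J=J_\Lambda$, $c=c(\Lambda)$, and $\tau_i'=\max\{\tau_{i-1},\lceil\tau_i/\Lambda\rceil\}$. Fix a time $T$ and a history $\pi$ of the reports of $\mathcal A$ up to $T$. For $\tau_{i-1}\ge T$, let $X_i^\pi$ be the Lebesgue essential supremum of $v^\top x_{\tau_i}$ over the reports of $\mathcal A$ in $(\tau_i',\tau_i]$, when $\mathcal A$ reports $\pi$ up to $T$ and all remaining reports are true measurements. This is a jointly measurable function of $\pi$ and of measurements with Fisher information $\tau_i(J_\Lambda+o(1))$. Put
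$$D_i^\pi=(X_i^\pi-v^\top\theta^*)/\ell_{\tau_i}.$$

Without an attack, the reports are independent and have positive densities. The hypothesis on $x$ and Fubini's theorem therefore give $\liminf_iD_i^\pi\ge-\rho$ a.s., for a.e. $\pi$.

For rational $\kappa<2c-\rho$, define $\xi_i=X_i^\pi+\frac12(\rho-\kappa)\ell_{\tau_i}$, with $\xi_i=0$ if this is infinite. If $\liminf_iD_i^\pi\ge-\rho$ and $\limsup_iD_i^\pi\le\kappa$, then
$$\limsup_i|\xi_i-v^\top\theta^*|/\ell_{\tau_i}\le(\rho+\kappa)/2<c,$$
which Lemma 5 excludes. By Fubini's theorem again, for a.e. $\theta^*$, every $T$, and a.e. $\pi$,
$$\limsup_iD_i^\pi\ge2c-\rho\quad\text{a.s.} \tag{15}$$

The attack proceeds in rounds $l=1,2,\ldots$, starting from the empty history. In round $l$, with history $\pi$, the attacker reports truthfully until time $\tau_i'$, where $i$ is the first index with $D_i^\pi>2c-\rho-1/l$. The reports on $(\tau_i',\tau_i]$ that make
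$$v^\top(x_{\tau_i}-\theta^*)>(2c-\rho-1/l)\,\ell_{\tau_i}$$
then form a set of positive measure. The attacker draws them from a standard normal law conditioned on this set, which ends the round. These decisions use noise only up to time $\tau_i\le\Lambda\tau_i'$, so the lookahead is as claimed.

On the event that a round ends at time $T$, the reports up to $T$ have an absolutely continuous joint law, and the later noise is independent of them. Hence (15) applies to the next round. By induction, every round a.s. ends, and $C(x)\ge2c-\rho$. □

*Proof of Corollary 1.* Such an estimator satisfies the hypothesis of Theorem 2(2) with $\rho=c_{\{1,\ldots,N\}}$. Take $1\le|\mathcal A|<N/2$ and $u=|\mathcal A|/|\mathcal N|\in(0,1)$. Then
$$\frac{2c(3)-\rho-c_{\mathcal N}}{c_{\mathcal N}}=\frac2{\sqrt{1+u/3}}-\frac1{\sqrt{1+u}}-1.$$
The right side vanishes at $u=0$ and is positive at $u=1$. Its derivative has the sign of $\frac32-\big(\frac{1+u}{1+u/3}\big)^{3/2}$, so it first rises and then falls. It is thus positive on $(0,1)$, and Theorem 2(2) contradicts (7). □

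### 4.3. Unrestricted Attacks

The estimator for Theorem 3 merges an ordered list of estimates, in the spirit of Lepski's method [13].

**Lemma 6.** *Given finitely many points $u_i\in\mathbb R^M$ and radii $q_i\ge0$, let $g_i(b)=\max_{l\le i}(\|b-u_l\|^p-q_l^p)$. There is a point $u$ such that $\|u-b\|\le\Phi_\rho(q_i)+g_i(b)_+^{1/p}$ for all $i$ and $b$.*

*Proof.* Let $v_i$ minimize $g_i$, and let $R_i=-g_i(v_i)$. Then $R_i$ is nonincreasing, $R_i\le q_i^p$, and
$$\|b-v_i\|^p\le g_i(b)+R_i. \tag{16}$$
For $M=1$, (16) is an equality, since $g_i$ is the maximum of two lines of slopes $\pm1$. For $M\ge2$, it holds because $g_i-\|\cdot\|^2$ is convex. Since $g_i\le g_l$ for $l\ge i$, (16) also gives $\|v_l-v_i\|^p\le R_i-R_l$.

If all $R_i\le\rho^p$, let $u$ be the first $v_i$. If all $R_i>\rho^p$, let $u$ be the last. Otherwise, $R_{l-1}>\rho^p\ge R_l$ for some $l$, and we take $u=\lambda v_{l-1}+(1-\lambda)v_l$, where $\lambda R_{l-1}+(1-\lambda)R_l=\rho^p$.

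In each case, convexity of $\|\cdot\|^p$ gives two bounds. If $R_i\le\rho^p$, then $\|u-b\|^p\le g_i(b)+\rho^p$, which implies the claim. If $R_i>\rho^p$, then $\|u-v_i\|^p\le R_i-\rho^p$, and the claim follows from (16) and the triangle inequality. □

*Proof of Theorem 3.* Use the times $t_k$ with $\phi=0$. Let $f_{i,k}\in\mathbb R^{NM}$ stack the vectors $\operatorname{sat}_i((\bar y_n(t_k)-\nu_k)/h_k)$. For $16\le i\le k/2$, define
$$q_{i,k}=\min_{\|P\|_F\le i}\ \max_{i\le j\le k/2}\big\|Pf_{i,j}-(\nu_k-\nu_j)/h_j\big\|,$$
and let $u_{i,k}=Pf_{i,k}$ for the minimizer $P$ of least norm. Apply Lemma 6 to the list $(u_{i,k},q_{i,k})_i$, and output $x_t=\nu_k+h_ku$ for $t_k\le t<t_{k+1}$, $k\ge32$. Then $\|x_t-\theta^*\|=h_k\|u-b_k\|$. By (3) and (11), $(\nu_k-\nu_j)/h_j=b_j+o(1)$ as $k\to\infty$, uniformly in $j\le k/2$.

Fix $i$. The sequence $(f_{i,j},b_j)_{j\ge i}$ is bounded, so for each $\eta>0$, finitely many of its terms form an $\eta$-net of it. Hence the distance from $(f_{i,k},b_k)$ to $\{(f_{i,j},b_j):i\le j\le k/2\}$ tends to zero. Since $\|P\|_F\le i$, we get $\|u_{i,k}-b_k\|\le q_{i,k}+o(1)$. These quantities are bounded in $k$, and the same holds for each smaller index, so $g_i(b_k)_+\to0$. Lemma 6 gives
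$$C(x)\le\Phi_\rho\big(\limsup_kq_{i,k}\big)\qquad\text{for every }i\ge16. \tag{17}$$

Now take $c>c_{\mathcal N}$, and let $P^*$ have blocks $P_n^*=(\sum_lQ_l^*)^{-1}Q_n^*$. For large $i$, we have $\|P^*\|_F\le i$, and by the LIL no unattacked sensor is saturated in any $f_{i,j}$. Then $h_j(P^*f_{i,j}-b_j)$ is the running average of $\sum_nP_n^*w_n(t)$ at time $t_j$.

Since $Q_n^*\Sigma_nQ_n^*\preceq Q_n^*$, the vector $\sum_nP_n^*w_n(t)$ has covariance $\preceq c^2I$. The LIL, applied for each possible set $\mathcal N$ and each rational $\epsilon$, gives $\limsup_i\limsup_kq_{i,k}\le c$. The theorem follows from (17), because $\Phi_\rho$ is continuous and nondecreasing. □

## 5. NUMERICAL EXAMPLES

We evaluate the constants for $N=50$ scalar Gaussian sensors, the network size used in [1], with unit variance and $s$ sensors under attack. The entries come from the formulas above, not from simulation.

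For comparison, consider the trimmed mean tuned to the true $s$. If the attacked sensors report a constant above $\theta^*$, it eventually averages the largest $N-2s$ unattacked running averages. This is at least the average over any fixed $N-2s$ unattacked sensors, so the LIL gives $C\ge(N-2s)^{-1/2}$.

| Setting | Constant | $s=0$ | $s=15$ | $s=24$ |
|---|---|---|---|---|
| Lookahead $o(t)$, optimal | $(N-s)^{-1/2}$ | 0.141 | 0.169 | 0.196 |
| Lookahead $2t$, lower bound | $2(N-2s/3)^{-1/2}-N^{-1/2}$ | 0.141 | 0.175 | 0.202 |
| Unrestricted, optimal | $2(N-s)^{-1/2}-N^{-1/2}$ | 0.141 | 0.197 | 0.251 |
| Trimmed mean, lower bound | $(N-2s)^{-1/2}$ | 0.141 | 0.224 | 0.707 |

The two middle rows concern estimators that are optimal without an attack, so $\rho=N^{-1/2}$. By strict convexity of $u\mapsto u^{-1/2}$, the third row is below the fourth for every $s\ge1$. Thus, even against unrestricted attacks, an estimator that does not know $s$ has a smaller worst case constant than the trimmed mean that does.

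## 6. CONCLUSION

When a minority of the sensors is attacked and the attacker's lookahead has a given sublinear bound, one estimator attains the oracle's almost sure error constant without knowing the number of attacked sensors or the noise covariances. Lookahead $2t$ makes this impossible. For unrestricted attacks on scalar Gaussian sensors, the exact tradeoff is $\max(\rho,2c_{\mathcal N}-\rho)$.

The results are asymptotic. The stage index grows like $\log\log\log t$, and we make no claim about practical sample sizes. The exact tradeoff remains open for finite linear lookahead, and for unrestricted attacks when $M\ge2$.
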